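# DECONVOLUTION WITH REPLICATE OBSERVATIONS WHEN DISCORDANT TWINS ARE LOST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Twins provide two noisy measurements of one date of conception, and their differences are used to learn the noise in a deconvolution problem. But discordant pairs are more often lost before being measured. We suppose that a pair is recorded with an unknown probability depending on its difference, possibly zero outside an arbitrarily small interval around the origin. We show that the recorded pairs still identify the target and noise densities when the characteristic function of the noise decays regularly, either polynomially or like $\exp(-\beta|u|^\gamma)$ with $\gamma<1$. This fails at $\gamma=1$, but a sample of singletons restores identification for every $\gamma$. For a nonparametric class of Laplace-type noises, we give an inversion formula and an explicit estimator. With $n$ singletons and $M$ pairs, its risk is $O((n+M)^{-2a/(2a+2\alpha+1)}+M^{-1+\eta})$ for any prescribed $\eta>0$, where $a$ and $\alpha$ are the smoothness indices of the target and the noise. The same expression with $\eta=0$ is a minimax lower bound, even without selection.

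**Keywords.** Deconvolution; Replicate observations; Selection bias; Identifiability; Minimax rates; Dating of pregnancy

## 1. Introduction

The interval $X$ between the last menstrual period and the onset of a pregnancy is measured by ultrasound with an error $\varepsilon$ of unknown law. To estimate the density $f$ of $X$, Comte, Samson and Stirnemann [2014] combine singleton pregnancies,

$$Y_j=X_j+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

with twin pregnancies, each of which gives a pair $(X+\varepsilon',X+\varepsilon'')$. The discordance $D=\varepsilon'-\varepsilon''$ is observed, and its law determines that of the noise.

This requires the measured twins to be representative. However, early discordance in crown-rump length strongly predicts the loss of one twin before the scan at 11–14 weeks (D'Antonio et al. [2013]), and such a pair never enters a sample collected at that scan. The same thing happens when a laboratory discards duplicates that disagree. We therefore ask: *can $f$ be recovered when a pair is recorded only with an unknown probability $w(D)$?*

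Without selection, identification goes back to Kotlarski [1967]. Estimation was studied by Li and Vuong [1998], Delaigle et al. [2008], Kappus and Mabon [2014] and Comte and Kappus [2015]. Capitao-Miniconi et al. [2024] allow arbitrary noise when $X$ has light tails. These works all rely on the product form of the characteristic function of the pair, which selection destroys. Selection in panels has been handled by refreshment samples (Hirano et al. [2001]), instruments (d'Haultfœuille [2010]), or further periods and proxies (Sasaki [2015]). The closest idea we know is that of Luo [2026], who identifies the latent law by conditioning on a very large gap between the measurements, for noise with tails thinner than Gaussian. In our problem, large gaps may never be seen.

We use the opposite end of the data, namely the conditional law of the mean of a pair given that $D$ is close to zero. A non-analytic noise of the type considered below leaves a singularity in this conditional law at $D=0$, and the singularity reveals $f$. For Laplace-type noise, this leads to the same rate as with a known noise and no selection, as soon as $M$ is not too small.

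Section 2 treats identification. Section 3 gives the inversion formula and the estimator, and Section 4 bounds the risk from above and below. Section 5 lists what remains open. All proofs are in Section 6.

## 2. Model and identification

We write $P^*(u)=\int e^{iux}P(x)dx$, $\star$ for convolution, $\|\cdot\|$ for the $\mathbb L^2$ norm, and $\langle u\rangle=(1+u^2)^{1/2}$. The noise has density $g$ and characteristic function $\varphi=g^*$. The letters $c,C$ stand for positive constants whose values may vary, and $\asymp$ means that a ratio lies between two such constants.

Let $X,\varepsilon',\varepsilon''$ be independent, and let $S=X+(\varepsilon'+\varepsilon'')/2$ be the mean of the pair. Given these variables, the pair is recorded with probability $w(D)$, where $w:\mathbb R\to[0,1]$ is measurable and unknown. We observe $M\ge1$ independent recorded pairs $(S_j,D_j)$ and, independently, the sample (1) with $n\ge0$. The number of lost pairs is not observed. Define

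$$A(z,t)=\int g(s+z/2)g(s-z/2)e^{its}ds,\qquad h(z)=A(z,0),\qquad r(z,t)=\frac{A(z,t)}{h(z)}.$$

The law of a recorded pair is described by the density $wh/\int wh$ of $D$ and by the regression function

$$\mu(z,t)=\mathbb E(e^{itS}\mid D=z)=f^*(t)\,r(z,t). \tag{2}$$

Only the second is free of $w$. In particular, the usual estimator $M^{-1}\sum_j\cos(uD_j)$ of $|\varphi(u)|^2$ is in general inconsistent. Note that $r(0,\cdot)=\rho^*$, where $\rho=g^2/h(0)$ is a density.

**Assumption (A1)** The density $g$ is even and $\varphi>0$.

**Assumption (A2)** The function $\varphi$ is integrable and $\varphi(u)\asymp\langle u\rangle^{-\alpha}\exp(-\beta|u|^\gamma)$ for some $\alpha\ge0$, $\beta>0$, $\gamma\ge0$. If $\gamma<1$, then moreover

$$\varphi(u+t)/\varphi(u)\to1\quad\text{as }u\to+\infty,\text{ for every }t. \tag{3}$$

**Assumption (A3)** The set $\{f^*\ne0\}$ is dense, and $w>0$ a.e. on some interval $(-\delta,\delta)$.

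Apart from integrability and (3), the first two assumptions are those of Comte et al. [2014]. They cover the Laplace law and all symmetric stable laws. We always use the continuous version of $g$. The condition on $f^*$ is automatic when $X\geq 0$, as in the dating problem, because $f^*$ is then the boundary value of a bounded analytic function in a half-plane.

**Theorem 1.** *Let $(f,g,w)$ and $(\tilde f,\tilde g,\tilde w)$ satisfy (A1)–(A3), possibly with different parameters, and give the same law to a recorded pair. Assume that either*

*(i) one of the two noises has $\gamma<1$, or*

*(ii) the singletons also have the same law, that is, $f\star g=\tilde f\star\tilde g$.*

*Then $f=\tilde f$, $g=\tilde g$, and $w$ is proportional to $\tilde w$ a.e. on $\{h>0\}$.*

Thus for $\gamma<1$, the pairs which agree within any fixed tolerance determine the whole noise law, including its tails. Neither the bound on $\gamma$ nor condition (3) can be removed from (i).

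**Proposition 1.** *In each of the following cases there are two triples with $f\ne\tilde f$ and $g\ne\tilde g$ which give the same law to a recorded pair.*

*(a) Both noises are Gaussian ($\gamma=2$), (A1)–(A3) hold, and $w,\tilde w>0$ everywhere.*

*(b) Both noises are hyperbolic secant ($\gamma=1$), (A1)–(A3) hold, and $w,\tilde w>0$ everywhere.*

*(c) Both noises have $\gamma=0$ and $\alpha=2$, and (A1)–(A3) hold except that $\tilde\varphi$ violates (3).*

**Remark 1.** *When $\gamma<1$, twins need not have the same onset density as singletons. Provided that their own density satisfies (A3), part (i) identifies $g$ from the twins, and (1) then identifies the density for singletons.*

## 3. Inversion formula and estimator

We now fix an even integer $\alpha\ge2$, numbers $a>0$ and $b>a+1/2$, and positive constants $k_0,k_1,(L_k)_{k\ge0},l,\delta$ and $w_0\le 1$. Let $\mathcal P$ be the set of triples satisfying the following conditions.

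**Assumption (B1)** $g(x)=G(|x|)$ with $G\in C^\infty[0,\infty)$ and $\int_0^\infty|G^{(k)}|\le L_k$ for all $k$. Moreover $k_0\le\langle u\rangle^{\alpha}\varphi(u)\le k_1$.

**Assumption (B2)** $\int|f^*(u)|^2\langle u\rangle^{2a}du\le l$ and $|f^*(u)|\ge l^{-1}\langle u\rangle^{-b}$.

**Assumption (B3)** $w\ge w_0$ on $[-\delta,\delta]$.

Assumption (B1) describes an ordinary smooth noise whose only singularity is at the origin. Examples are convolutions of $\alpha/2$ Laplace laws and their mixtures with centered Gaussian or Cauchy laws. A lower bound on $|f^*|$ is also used by Li and Vuong [1998]. The Gamma target with Laplace noise fitted by Comte et al. [2014] satisfies both conditions. No moment is required, and $w$ may be arbitrarily rough.

### 3.1. Inversion formula

Let $\mu_k(t)=\partial_z^k\mu(0+,t)$ and $y(t)=\mu_{2\alpha-1}(t)/\mu_0(t)$. These quantities depend only on the law of a recorded pair.

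**Proposition 2.** *On $\mathcal P$, the derivatives $\mu_k$ exist, $y\ge0$, and $\xi=\lim_{t\to\infty}y(t)/t^\alpha$ exists and is positive. If $\kappa$ is the unique positive solution of*

$$\int_{\mathbb R}\frac{dt}{\kappa+y(t)}=\frac{\pi}{4\xi^2}, \tag{4}$$

*then*

$$f^*=\mu_0+\frac{\mu_{2\alpha-1}}{\kappa},\qquad \rho^*=\frac{\kappa}{\kappa+y}. \tag{5}$$

**Example 1.** For $g(x)=e^{-|x|}/2$ and $z\ge0$,

$$r(z,t)=\frac4{4+t^2}\cdot\frac{\cos(tz/2)+(2/t)\sin(tz/2)}{1+z}=\frac4{4+t^2}\Big(1-\frac{t^2z^2}8+\frac{t^2z^3}{12}+\cdots\Big).$$

Hence $y(t)=t^2/2$, $\xi=1/2$ and $\kappa=2$, and indeed $\mu_0+\mu_3/2=f^*$.

### 3.2. Estimation procedure

Formula (5) involves a high derivative, so we use it only at low frequencies. This is enough to learn the behavior of the noise at all higher frequencies by extrapolation.

The procedure uses two constants $\delta_1>0$ and $B\ge1$, which depend only on $\mathcal P$ and are given by Lemma 2. Fix an integer $J\ge2\alpha$ and set

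$$N=n+M,\qquad U=N^{1/(2a+2\alpha+1)},\qquad T=BM^{1/(2J)},\qquad\lambda=\delta_1T^{-2},$$

$$I=[1/B,B],\qquad I(t)=\{x\ge0:\ B^{-1}\langle t\rangle^\alpha\le1+x\le B\langle t\rangle^\alpha\}.$$

Let $\Pi_I$ and $\Pi_{I(t)}$ be the nearest-point projections from $\mathbb C$ onto these intervals. A ratio with zero denominator is set to $0$. For a function $F$ given at $T,2T,\dots,JT$, let $\mathcal EF(t)$ be the polynomial in $t^{-2}$, of degree less than $J$, which agrees with $F$ at these points. This is Richardson extrapolation.

*Step 1: regression on the discordance.* Let $\hat\mu(z,t)=\exp(itS_{j(z)})$, where $|D_{j(z)}|$ is the nearest to $z$ among $|D_1|,\dots,|D_M|$. Integrating $\hat\mu$ in $z$ weights the pairs by spacings, as in Gasser and Müller [1979], so that $w$ need not be estimated. Let $Q_k$ be the polynomial of degree less than $J$ with $\int_0^1x^iQ_k(x)dx=k!\,\mathbf 1_{i=k}$ for $0\le i<J$. Put

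$$\hat\mu_k(t)=\lambda^{-k-1}\int_0^\lambda Q_k(z/\lambda)\hat\mu(z,t)dz,\qquad k\in\{0,2\alpha-1\}.$$

*Step 2: low frequencies.* Let $\check y(t)=\Pi_{I(t)}(\hat\mu_{2\alpha-1}(t)/\hat\mu_0(t))$ and $\check F(t)=\check y(t)/t^\alpha$. Define

$$\hat y(t)=\begin{cases}\check y(t),&|t|\le T,\\ \Pi_{I(t)}\big(t^\alpha\mathcal E\check F(t)\big),&|t|>T,\end{cases}\qquad\hat\xi=\Pi_I\big(\mathcal E\check F(\infty)\big),$$

$$\hat\kappa=\operatorname*{argmin}_{x\in I}\Big|\int\frac{dt}{x+\hat y(t)}-\frac\pi{4\hat\xi^2}\Big|,\qquad\check f^*=\hat\mu_0+\frac{\hat\mu_{2\alpha-1}}{\hat\kappa}.$$

*Step 3: high frequencies.* We deconvolve the larger of the two samples. If $n\ge M$, let $\hat\Theta(t)=n^{-1}\sum_je^{itY_j}$ and $\psi=\varphi$. If $n<M$, fix a $C^\infty$ density $\zeta$ with compact support in $(0,\delta_1)$, and let

$$\hat\Theta(t)=\int\zeta(z)\cos(tz/2)\hat\mu(z,t)dz,\qquad\psi(t)=\int\zeta(z)\cos(tz/2)r(z,t)dz.$$

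In both cases $\hat\Theta$ estimates $f^*\psi$. The unknown function $V(t)=t^\alpha\psi(t)$ is estimated by $\hat V=\Pi_I(\mathcal E\check V)$, where $\check V(t)=\Pi_I(t^\alpha\hat\Theta(t)/\check f^*(t))$. The final estimator is

$$\hat f(x)=\frac1{2\pi}\int_{|t|\le T}e^{-itx}\check f^*(t)dt+\frac1{2\pi}\int_{T<|t|\le U}e^{-itx}\frac{t^\alpha\hat\Theta(t)}{\hat V(t)}dt. \tag{6}$$

## 4. Bounds of the $\mathbb L^2$ risk

### 4.1. General MISE bounds

**Theorem 2.** *There is a constant $C$, depending only on $\mathcal P$, $J$ and $\zeta$, such that for all $n\ge0$ and $M\ge1$,*

$$\sup_{\mathcal P}\mathbb E\|\hat f-f\|^2\le C\Big((n+M)^{-2a/(2a+2\alpha+1)}+M^{-1+(6\alpha+2b)/J}\Big).$$

The first term is the rate for a known noise and $n+M$ unselected observations. The second pays for the unknown noise and the unknown selection together. Its exponent is arbitrarily close to $-1$ for large $J$, and it cannot be smaller than $-1$.

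**Theorem 3.** *Suppose that $k_0\le1/2$, $k_1\ge1$, and that $l$ and the $L_k$ are large enough. There is $c>0$ such that for all $n\ge0$, $M\ge1$ and every estimator $\bar f$,*

$$\sup_{\mathcal P}\mathbb E\|\bar f-f\|^2\ge c\Big((n+M)^{-2a/(2a+2\alpha+1)}+M^{-1}\Big).$$

*This remains true when the supremum is restricted to $w\equiv1$.*

### 4.2. Resulting rates

Let $\omega_0=2a/(2a+2\alpha+1)$. If $M\ge n^\omega$ for some $\omega>\omega_0$, the two theorems show that the minimax risk has exact order $(n+M)^{-\omega_0}$. This includes the case $n=0$. Selection then has no effect on the rate. If $M=o(n^{\omega_0})$, this rate is unattainable even without selection.

For unselected twins, Proposition 2 of Comte et al. [2014] gives this rate when $M\ge n$ and $a\ge\alpha-1/2$, or when $M=n^\omega$ with $\omega_0\le\omega<1$ and $a\ge2\alpha$. We obtain the same threshold $\omega_0$, apart from the endpoint, under arbitrary selection satisfying (B3) and with no relation between $a$ and $\alpha$. In exchange, we need the piecewise smoothness in (B1) and the lower bound in (B2), which they do not.

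## 5. Concluding remarks

For the noises of Theorem 1(i), the law of the differences is redundant: the way in which the mean of a nearly concordant pair depends on its difference determines both $f$ and $g$. For smoother noises this can fail, and singletons then play a role in identification as well as in precision.

Several questions remain open. When $M\le n^{\omega_0}$, our bounds differ by an arbitrarily small power of $M$. We have rates only on $\mathcal P$, although identification holds much more widely. We have not classified the noises with $\gamma\ge1$ for which pairs alone fail. Finally, the estimator is not adaptive and its constants depend on $J$. It is designed to establish the rate, and we make no claim about its accuracy in small samples.

## 6. Appendix: Proofs

We use repeatedly that the Fourier transform of $A(\cdot,t)$ is

$$\mathbb E\,e^{it(\varepsilon'+\varepsilon'')/2+iu(\varepsilon'-\varepsilon'')}=\varphi(u+t/2)\varphi(u-t/2). \tag{7}$$

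Also, $g(0)=(2\pi)^{-1}\int\varphi>0$, and $\rho^*=\varphi\star\varphi/(2\pi h(0))$ is positive and integrable.

### 6.1. Proof of Theorem 1

We begin with a product rule for Fourier tails. It is a version of the calculus of subexponential densities of Chover et al. [1973].

**Lemma 1.** *Let $K(u)=\langle u\rangle^{-\alpha}\exp(-\beta|u|^\gamma)$ be integrable, with $\alpha\ge0$, $\beta>0$, $0\le\gamma<1$. Let $\mathcal A_K$ be the space of continuous integrable $P$ such that $|P^*|\le CK$ and $P^*(u+t)-P^*(u)=o(K(u))$ as $u\to+\infty$, for every $t$. If $P,Q\in\mathcal A_K$, then $PQ\in\mathcal A_K$ and*

$$(PQ)^*(u)=P(0)Q^*(u)+Q(0)P^*(u)+o(K(u)),\qquad u\to+\infty. \tag{8}$$

*If $P\in\mathcal A_K$ vanishes near $0$, then $P^*(u)=o(K(u))$.*

*Proof.* For $u>0$,

$$2\pi(PQ)^*(u)=\int_{v<u/2}\big[P^*(v)Q^*(u-v)+Q^*(v)P^*(u-v)\big]dv.$$

On this domain,

$$\frac{K(v)K(u-v)}{K(u)}\le2^\alpha\langle v\rangle^{-\alpha}\exp\big(-\beta(2-2^\gamma)|v|^\gamma\big).$$

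For $v<0$ this follows from $K(u-v)\le K(u)$. For $0<v<u/2$ it follows from $u^\gamma-(u-v)^\gamma\le(2^\gamma-1)v^\gamma$, a consequence of concavity. The right-hand side is integrable, so $|(PQ)^*|\le CK$ for $u>0$, and likewise for $u<0$.

By dominated convergence, replacing $u-v$ by $u$ in the integrand costs $o(K(u))$. This gives (8). Since $K(u+t)/K(u)\to1$, it follows that $PQ\in\mathcal A_K$.

For the last claim, choose $\gamma'\in(\gamma,1)$ and a Gevrey cut-off $\chi$ with $\chi(0)=1$, $\chi P=0$ and $|\chi^*(u)|\le C\exp(-c|u|^{\gamma'})$. Then $\chi\in\mathcal A_K$, and we apply (8) to $\chi P$. □

Now consider the two triples. Near $0$, the functions $h,\tilde h$ are positive and $w,\tilde w$ are positive a.e. By (2) and continuity, for every $t$ the function

$$P_t=f^*(t)A(\cdot,t)\,\tilde h-\tilde f^*(t)\tilde A(\cdot,t)\,h$$

vanishes near $0$. Its value at $0$ gives

$$f^*\rho^*=\tilde f^*\tilde\rho^*. \tag{9}$$

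It suffices to prove $g=\tilde g$. Then (9) gives $f=\tilde f$, and the law of $D$ gives the statement on $w$.

*Proof under (i).* Any two envelopes in (A2) are comparable. Exchanging the triples if necessary, we may assume $\tilde\varphi\le C\varphi$, and then $\varphi$ has $\gamma<1$. Let $K$ be the square of its envelope.

By (3), the transform (7) equals $\varphi^2(u)+o(K(u))$. The analogous statement holds for $\tilde\varphi$: by (3) if $\tilde\gamma<1$, and because both sides are $o(K)$ otherwise. Hence $A(\cdot,t)$ and $\tilde A(\cdot,t)$ belong to $\mathcal A_K$.

Put $H=\varphi^2/h(0)$ and $\tilde H=\tilde\varphi^2/\tilde h(0)$. Applying Lemma 1 to $P_t$ and dividing by $h(0)\tilde h(0)$ gives

$$f^*(t)\big[\rho^*(t)\tilde H(u)+H(u)\big]-\tilde f^*(t)\big[\tilde\rho^*(t)H(u)+\tilde H(u)\big]=o(H(u)).$$

By (9), this reads

$$f^*(t)(1-\rho^*(t))H(u)-\tilde f^*(t)(1-\tilde\rho^*(t))\tilde H(u)=o(H(u)).$$

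For small $t\ne0$ both coefficients are nonzero. Therefore $\tilde H/H$ has a limit $\theta\in(0,\infty)$, and for all $t$,

$$f^*(1-\rho^*)=\theta\tilde f^*(1-\tilde\rho^*).$$

Multiply by $\tilde\rho^*$, use (9), and cancel $f^*$ on a dense set. By continuity,

$$\tilde\rho^*-\theta\rho^*=(1-\theta)\rho^*\tilde\rho^*. \tag{10}$$

It remains to show that $\theta=1$. As $\tilde\varphi/\varphi$ has a positive limit, both $g$ and $\tilde g$ belong to $\mathcal A_{\sqrt K}$. Formula (8) gives $(g^2)^*\sim2g(0)\varphi$ at $+\infty$, and similarly for $\tilde g$. Hence

$$(\rho^*)^2\sim4\rho(0)H,\qquad(\tilde\rho^*)^2\sim4\tilde\rho(0)\tilde H.$$

On the other hand, (10) gives $\tilde\rho^*/\rho^*\to\theta$. So $\theta^2=\theta\tilde\rho(0)/\rho(0)$, that is, $\tilde\rho(0)=\theta\rho(0)$. Integrating (10) over $\mathbb R$ now yields

$$0=(1-\theta)\int\rho^*\tilde\rho^*.$$

The integrand is positive, so $\theta=1$ and $\rho=\tilde\rho$. Since $g$ is the density proportional to $\sqrt\rho$, we get $g=\tilde g$.

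*Proof under (ii).* By (i), we may assume $\gamma,\tilde\gamma\ge1$. Then $g$ is real analytic, and by (7) so is $P_t$. Thus $g>0$ a.e., $h>0$ everywhere, and $P_t\equiv0$. The rest is a completeness argument of the kind used by d'Haultfœuille [2010].

With $v=\tilde h/h$, we have $f^*(t)v(z)A(z,t)=\tilde f^*(t)\tilde A(z,t)$. Multiply by $e^{itz/2}$ and integrate in $z$. Fubini's theorem applies because $\int vh=1$, and we obtain

$$f^*\cdot\big(g\,(v\star g)\big)^*=\tilde f^*\tilde\varphi=f^*\varphi.$$

By (A3), $g\,(v\star g)=g$, so $v\star g=1$ a.e.

Let $k$ be the uniform density on a small interval around $0$. Then $k\le Cg$, so $v\star k-1$ is bounded, and $(v\star k-1)\star g=0$. Since $\varphi$ has no zero, the translates of $g$ span a dense subspace of $\mathbb L^1$ (Wiener's Tauberian theorem). Hence $v\star k=1$. Shrinking the interval gives $v=1$. Thus $\varphi^2=\tilde\varphi^2$, and $g=\tilde g$ by (A1). □

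### 6.2. Proof of Proposition 1

Suppose that for $z$ in an open interval $W\ni 0$, on which $h,\tilde h>0$, we have

$$r(z,t)=\nu(t)r_\circ(z,t),\qquad\tilde r(z,t)=\tilde\nu(t)r_\circ(z,t),$$

where $\nu\ne\tilde\nu$ are characteristic functions without zeros. Take

$$f^*(t)=e^{-t^2}\tilde\nu(t),\quad\tilde f^*(t)=e^{-t^2}\nu(t),\quad w=\mathbf 1_W\min(1,\tilde h/h),\quad\tilde w=\mathbf 1_W\min(1,h/\tilde h).$$

Then $wh=\tilde w\tilde h$ and the functions (2) agree on $W$, so the recorded pairs have the same law. We exhibit such a factorization in each case.

(a) For $\mathcal N(0,\sigma^2)$ noise, $r(z,t)=e^{-\sigma^2t^2/4}$. Take two values of $\sigma$, $r_\circ=1$ and $W=\mathbb R$.

(b) Let $g(x)=1/(\pi\sigma\cosh(x/\sigma))$, so that $\varphi(u)=1/\cosh(\pi\sigma u/2)$. For $z>0$, the function $s\mapsto g(s+z/2)g(s-z/2)$ is proportional to

$$\tanh\frac{s+z/2}\sigma-\tanh\frac{s-z/2}\sigma=2\int_{-z/2}^{z/2}\rho(s-x)dx.$$

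Hence $r(z,t)=\rho^*(t)\sin(tz/2)/(tz/2)$, a classical formula in time-frequency analysis. The second factor is free of $\sigma$. Take two values of $\sigma$ and $W=\mathbb R$.

(c) Let $g(x)=\frac32(1-|x|)_+^2$ and $\tilde g=\frac23g+\frac16g(\cdot-4)+\frac16g(\cdot+4)$. Then

$$\varphi(u)=6(u-\sin u)/u^3,\qquad\tilde\varphi(u)=\varphi(u)(2+\cos4u)/3.$$

For $|z|<1$ the cross terms in $\tilde A$ vanish, so $\tilde r(z,t)=r(z,t)(8+\cos4t)/9$. Take $r_\circ=r$ and $W=(-1,1)$. □

### 6.3. Proof of Proposition 2

All constants are now uniform over $\mathcal P$. Call $F$ *expandable* if, for every $J$, there is a polynomial $p$ of degree less than $J$, with uniformly bounded coefficients, such that

$$|F(t)-p(t^{-2})|\le C_Jt^{-2J},\qquad|t|\ge1.$$

Sums of expandable functions are expandable, and so is $1/F$ if $F\ge c$ on $|t|\ge1$. We prove the proposition together with the following lemma.

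**Lemma 2.** *There are $\delta_1\in(0,\delta/2]$ and, once $\zeta$ is fixed, $B\ge1$ such that:*

*(a) $g,h\ge c$ on $[-2\delta_1,2\delta_1]$, $\mu(\cdot,t)$ is even, and $|\partial_z^k\mu(z,t)|\le C_k\langle t\rangle^k$ for $z\in[0,2\delta_1]$;*

*(b) $\rho^*(t)\asymp\langle t\rangle^{-\alpha}$, $\kappa,\xi\in I$, $y(t)\in I(t)$, and $y(t)/t^\alpha$ is expandable;*

*(c) in both cases of Step 3, $V$ is expandable and $V(t)\in I$ for $|t|\ge B$.*

*Proof.* Suppose that $E\in C^\infty[0,\infty)$ and all its derivatives are integrable. Integration by parts gives

$$\int e^{itx}E(|x|)dx=2\sum_{j=1}^{m}(-1)^jE^{(2j-1)}(0)\,t^{-2j}+O\big(t^{-2m-2}\|E^{(2m+2)}\|_1\big). \tag{11}$$

Take $E=G$. By (B1), the odd derivatives of $G$ of order less than $\alpha-1$ vanish at $0$, and $t^\alpha\varphi(t)$ is expandable with a limit $c_g\in[k_0,k_1]$. By Leibniz's rule the same derivatives of $G^2$ vanish, and $(G^2)^{(\alpha-1)}(0)=2G(0)G^{(\alpha-1)}(0)$. Hence $t^\alpha\rho^*(t)$ is expandable and

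$$t^\alpha\rho^*(t)\to2g(0)c_g/h(0). \tag{12}$$

The bounds on $\varphi$ give $g(0)\asymp1$, $h(0)\asymp1$ and $\rho^*\asymp\varphi\star\varphi\asymp\langle t\rangle^{-\alpha}$. As $g$ and $h$ are uniformly Lipschitz, we can choose $\delta_1$ with $g,h\ge c$ on $[-2\delta_1,2\delta_1]$.

The function $A(\cdot,t)$ is even. With $E_\pm(x)=G(x)e^{\pm itx/2}$, we have for $z\ge0$

$$A(z,t)=2\operatorname{Re}\int_0^\infty E_+(x)E_+(x+z)dx+\int_0^zE_+(x)E_-(z-x)dx.$$

Thus $\partial_z^kA(\cdot,t)$ is bounded by $C_k\langle t\rangle^k$ in both $\mathbb L^1[0,\infty)$ and $\mathbb L^\infty[0,\infty)$. This proves (a).

Next apply (11) to $E=A(\cdot,t)$, whose transform (7) is equivalent to $c_g^2u^{-2\alpha}$. Its odd derivatives of order less than $2\alpha-1$ vanish at $0+$. Since $\alpha$ is even, the derivative of order $2\alpha-1$ equals $c_g^2/2$, *whatever the value of $t$*. This applies in particular to $h$.

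Differentiating $rh=A$, we find by induction that the odd derivatives of $r$ of order less than $2\alpha-1$ vanish at $0+$, and then that

$$h(0)\,\partial_z^{2\alpha-1}r(0+,t)+\rho^*(t)\,c_g^2/2=c_g^2/2.$$

With $\kappa=c_g^2/(2h(0))$, this says $\mu_{2\alpha-1}=\kappa f^*(1-\rho^*)$. Since $\mu_0=f^*\rho^*$, we obtain (5) and $y=\kappa/\rho^*-\kappa\ge0$. By (12), $\xi=c_g/(4g(0))$, so

$$\int\frac{dt}{\kappa+y(t)}=\frac{2\pi\rho(0)}\kappa=\frac{4\pi g(0)^2}{c_g^2}=\frac\pi{4\xi^2}.$$

The left side of (4) is strictly decreasing in $\kappa$, so the solution is unique. This proves Proposition 2. The expressions for $\kappa$, $\xi$ and $y$ also prove (b).

For (c), only the case $n<M$ remains. The function $v(z)=\zeta(|z|)/(2h(z))$ is even, smooth and compactly supported, with uniformly bounded derivatives. We have

$$\psi(t)=\int v(z)e^{itz/2}A(z,t)dz=\big(g\,(v\star g)\big)^*(t).$$

The function $v\star g$ is even and smooth, with bounded derivatives, and $(v\star g)(0)=\int\zeta g/h\asymp1$. Apply (11) and Leibniz's rule to $E=G\cdot(v\star g)$. They show that $V$ is expandable with limit $c_g(v\star g)(0)\asymp1$. This gives (c), after increasing $B$. □

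### 6.4. Proof of Theorem 2

Write $\|Z\|_{\mathbb P}=(\mathbb E|Z|^2)^{1/2}$. Constants may now depend on $J$.

**Lemma 3.** *For every bounded measurable $q$ and every $t$,*

$$\Big\|\int_0^{\delta_1}q(z)\big(\hat\mu(z,t)-\mu(z,t)\big)dz\Big\|_{\mathbb P}\le C\|q\|_\infty\big(M^{-1/2}+\langle t\rangle M^{-1}\big).$$

*Proof.* For $z\in[0,\delta_1]$, let $\Delta(z)=\min(\delta_1,|z-|D_{j(z)}||)$. By (B3) and Lemma 2(a), the density of $|D_j|$ is at least $c$ on $[0,2\delta_1]$. Thus $\mathbb P(\Delta(z)>x)\le e^{-cMx}$ and $\|\Delta(z)\|_{\mathbb P}\le C/M$.

Given the $D_j$, the variables $e^{itS_j}$ are independent, with means $\mu(|D_j|,t)$ and variances at most $1$. By Lemma 2(a) and $|\mu|\le1$, the conditional bias is at most $C\|q\|_\infty\langle t\rangle\int\Delta$.

The conditional variance is at most $\|q\|_\infty^2\sum_j|W_j|^2$, where $W_j$ is the interval $\{z\in[0,\delta_1]:j(z)=j\}$. Since $\int_{W_j}\Delta\ge|W_j|^2/4$, this is at most $4\|q\|_\infty^2\int\Delta$. Taking expectations proves the lemma. □

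We need two further inequalities. First, if $p/q$ belongs to a compact interval $I'\subset[0,R]$, then

$$|\Pi_{I'}(\hat p/\hat q)-p/q|\le2\big(|\hat p-p|+R|\hat q-q|\big)/|q|. \tag{13}$$

If $|\hat q-q|\ge|q|/2$, the right side is at least $R$. Otherwise, write $\hat p/\hat q-p/q=(\hat p-p-(p/q)(\hat q-q))/\hat q$.

Second, if $F$ is expandable and $\bar F$ is any function, then for $T\le|t|\le\infty$,

$$|\mathcal E\bar F(t)-F(t)|\le C\Big(\sum_{i=1}^J|\bar F(iT)-F(iT)|+T^{-2J}\Big). \tag{14}$$

Indeed, in the variable $(T/t)^2\in[0,1]$, the operator $\mathcal E$ is Lagrange interpolation at the fixed nodes $i^{-2}$. Its weights are bounded independently of $T$, and it reproduces the polynomial in the definition of expandability.

*Step 1.* Let $|t|\le JT$, and recall that $T^{-J}\le M^{-1/2}$ and $T\le BM^{1/2}$. Taylor's formula, Lemma 2(a) and Lemma 3 give, for $k\in\{0,2\alpha-1\}$,

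$$\|\hat\mu_k(t)-\mu_k(t)\|_{\mathbb P}\le C\big(\lambda^{J-k}T^J+\lambda^{-k-1}M^{-1/2}\big)\le CT^{4\alpha}M^{-1/2}.$$

*Step 2.* Put $e_M=T^{6\alpha+b}M^{-1/2}$. For $|t|\le JT$ we have $|\mu_0(t)|\ge cT^{-\alpha-b}$ and $I(t)\subset[0,CT^\alpha]$. So (13) gives $\|\check y(t)-y(t)\|_{\mathbb P}\le Ce_M$ on this range. By (14) and Lemma 2(b),

$$\|\hat y(t)-y(t)\|_{\mathbb P}\le C\langle t\rangle^\alpha e_M\quad\text{for all }t,\qquad\|\hat\xi-\xi\|_{\mathbb P}\le Ce_M.$$

Let $\Phi(x)=\int(x+y(t))^{-1}dt$, and define $\hat\Phi$ in the same way from $\hat y$. For $x\in I$, both denominators are of order $\langle t\rangle^\alpha$. Hence $\Phi'\le-c$ on $I$, and

$$\sup_I|\hat\Phi-\Phi|\le C\int|\hat y(t)-y(t)|\langle t\rangle^{-2\alpha}dt.$$

By (4) and the definition of $\hat\kappa$,

$$c|\hat\kappa-\kappa|\le|\Phi(\hat\kappa)-\Phi(\kappa)|\le2\sup_I|\hat\Phi-\Phi|+C|\hat\xi-\xi|.$$

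As $\alpha\ge2$, Minkowski's inequality yields $\|\hat\kappa-\kappa\|_{\mathbb P}\le Ce_M$. Using (5) and $|\mu_{2\alpha-1}|\le\kappa$, we conclude that

$$\|\check f^*(t)-f^*(t)\|_{\mathbb P}\le Ce_M,\qquad|t|\le JT. \tag{15}$$

*Step 3.* For $|t|\le\max(U,JT)$,

$$\|\hat\Theta(t)-f^*(t)\psi(t)\|_{\mathbb P}\le CN^{-1/2}. \tag{16}$$

This is immediate when $n\ge M$. When $n<M$, it follows from Lemma 3, because $N\le2M$ and $\max(U,JT)\le CM^{1/2}$.

At the nodes $T,\dots,JT$, Lemma 2(c) and inequalities (13), (15), (16) give

$$\|\check V-V\|_{\mathbb P}\le CT^b(T^\alpha M^{-1/2}+e_M)\le CT^be_M.$$

By (14), the same bound holds for $\hat V(t)-V(t)$ at every $|t|\ge T$. For $T<|t|\le U$,

$$\Big|\frac{t^\alpha\hat\Theta(t)}{\hat V(t)}-f^*(t)\Big|\le Bt^\alpha|\hat\Theta(t)-f^*(t)\psi(t)|+B|f^*(t)|\,|\hat V(t)-V(t)|.$$

This bound holds for every realization, so no independence between $\hat\Theta$ and $\hat V$ is needed. Parseval's formula and (B2) now give

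$$\mathbb E\|\hat f-f\|^2\le C\Big(Te_M^2+\frac{U^{2\alpha+1}}N+T^{2b}e_M^2+U^{-2a}\Big).$$

Finally, $T\le T^{2b}$ and $T^{2b}e_M^2=CM^{-1+(6\alpha+2b)/J}$. The choice of $U$ completes the proof. □

### 6.5. Proof of Theorem 3

We use Assouad's lemma in the following form (Tsybakov [2009], Theorem 2.12). Consider models indexed by $\theta\in\{0,1\}^m$ such that $\|f_\theta-f_{\theta'}\|^2\ge s\,\#\{j:\theta_j\ne\theta_j'\}$. If the Kullback divergences between neighboring models are at most $C_0$, then the maximal risk of any estimator is at least $c(C_0)\,ms$.

Take $w\equiv1$, and define $f_0,g_0$ by $f_0^*(u)=\langle u\rangle^{-b}$ and $g_0^*(u)=\langle u\rangle^{-\alpha}$. Both are symmetrized Gamma densities, and $f_0\ge c$ on $[-1,1]$. Moreover $g_0(x)=p(|x|)e^{-|x|}$ for a polynomial $p$ with positive coefficients, and $(1-\partial^2)^{\alpha/2}g_0$ is the Dirac mass at $0$. Consequently:

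- $g_0$ satisfies (B1), and $g_0(y-x)\asymp g_0(y)$ for $|x|\le1$;
- the derivatives of $g_0$ of order less than $\alpha$ are bounded by $Cg_0$;
- $g_0^{(\alpha)}$ is a signed Dirac mass at $0$ plus a function bounded by $Cg_0$.

*First term.* A singleton is one coordinate of a pair, so we may assume that $N$ pairs are observed. Let $g=g_0$ and $m=\lceil N^{1/(2a+2\alpha+1)}\rceil$. Fix a nonzero $\Psi\in C^\infty$ supported in $(0,1)$ and a small $\eta>0$, and put

$$\Psi_j(x)=\eta m^{-a-\alpha}\big[\Psi(mx-j)-\Psi(-mx-j)\big],\qquad f_\theta=f_0+\sum_{j=0}^{m-1}\theta_j\Psi_j^{(\alpha)}.$$

For small $\eta$, $f_\theta$ is a density and $f_\theta\ge f_0/2$. The $k$-th derivative of $f_\theta-f_0$ has $\mathbb L^2$ norm at most $C_k\eta m^{k-a}$. By interpolation, its Sobolev norm of order $a$ is at most $C\eta$. Since $f_\theta-f_0$ is odd, its transform is purely imaginary, and $|f_\theta^*|\ge f_0^*$. Hence (B2) holds. The $\Psi_j$ have disjoint supports, so we can take $s=c\eta^2m^{-2a-1}$.

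The density of a pair satisfies

$$p_\theta(y_1,y_2)=\int f_\theta(x)g_0(y_1-x)g_0(y_2-x)dx\ge c\,g_0(y_1)g_0(y_2).$$

Let $\theta,\theta'$ differ only at $j$. Integrating by parts $\alpha$ times gives, for $y_1\ne y_2$,

$$|p_\theta-p_{\theta'}|(y_1,y_2)\le Cg_0(y_1)g_0(y_2)\big(|\Psi_j(y_1)|+|\Psi_j(y_2)|+\|\Psi_j\|_1\big).$$

The $\chi^2$ divergence for one pair is therefore at most $C\|\Psi_j\|^2\le Cm^{-2a-2\alpha-1}\le C/N$. The Kullback divergence for $N$ pairs is bounded, and the risk is at least $cm^{-2a}\ge c'N^{-2a/(2a+2\alpha+1)}$.

*Second term.* Let $\nu_\tau$ be the law of the product of independent Bernoulli$(\tau)$ and standard Gaussian variables. Take $\tau=1/4$ and $\tau'=\tau+1/(4\sqrt M)$, and compare

$$(f,g)=(f_0\star\nu_\tau,\ g_0\star\nu_{\tau'}),\qquad(\tilde f,\tilde g)=(f_0\star\nu_{\tau'},\ g_0\star\nu_\tau).$$

The transforms of $\nu_\tau$ and $\nu_{\tau'}$ lie in $[1/2,1]$, and the convolution of $g_0$ with a Gaussian has integrable derivatives of all orders. So both models belong to $\mathcal P$.

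The singletons have the same law in the two models. The laws of a pair differ only through the parameters of three Bernoulli variables. The total Kullback divergence is thus at most $CM(\tau-\tau')^2\le C$, while $\|f-\tilde f\|^2=c(\tau-\tau')^2$. The lemma with $m=1$ gives the bound $c/M$. □
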